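# The exact worst-case gain for Riemannian synchronization of nonlinear agents over directed weighted graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $N$ identical input-affine agents that satisfy a Riemannian Riccati inequality with constant $\rho$, together with the Killing vector and integrability conditions. Cellier-Devaux, Astolfi and Andrieu proved that a diffusive feedback with large enough gain $\beta$ synchronizes such agents on connected undirected graphs. We determine the exact range of gains on every weighted directed graph. The feedback synchronizes all agents of this class, globally and exponentially, if and only if $2\beta\kappa\ge\rho$, where $\kappa$ is a graph constant due to Wu. Below this threshold it fails for a smooth, autonomous, single-input agent of dimension at most $N+2$. On graphs with a directed spanning tree, the threshold is at most $200N\ln N$ times the spectral gain that suffices for linear agents. For every $N\ge3$ there is a graph on which this ratio exceeds $N/4$.

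## 1. Introduction

A distributed synchronizing feedback has to bring identical agents onto a common trajectory, using only information from neighbours and vanishing once they agree. Such a feedback usually contains a scalar gain, and one needs to know which graphs and gains are allowed. For linear agents with a Riccati design, a directed spanning tree is enough. The gain can be taken inversely proportional to the smallest real part $\gamma$ of the nontrivial Laplacian eigenvalues [1, 2].

Results for nonlinear agents differ in the metric they use. For constant metrics, Wu and Chua gave a sufficient condition in the form of a matrix inequality, which Wu developed for directed graphs [3–6]. The generalized algebraic connectivity, recently studied in [7], corresponds to one choice of the unknown in that inequality. Riemannian metrics allow state-dependent input vector fields. Global results were obtained for leader-connected networks in [8, 9]. Cellier-Devaux, Astolfi and Andrieu [10] extended them to connected undirected weighted graphs, for globally Lipschitz single-input agents, and conjectured that the same feedback works on directed graphs. The gain conditions in these nonlinear results are only shown to be sufficient.

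Our first aim is a necessary and sufficient condition under the metric assumptions of [10]. Theorem 1 shows that, on any directed graph, the feedback synchronizes every agent with Riccati constant $\rho$ exactly when $2\beta\kappa\ge\rho$. Here $\kappa$ is the optimal value of Wu's inequality. Sufficiency holds for vector inputs and needs no Lipschitz hypothesis. The harder part is necessity, which we prove within the original class of [10].

Our second aim is to compare this threshold with the linear one. Theorem 2 shows that their largest ratio, over graphs with $N\ge 3$ nodes and a spanning tree, lies between $N/4$ and $200N\ln N$. The upper bound gives a gain that depends only on $\rho$, $N$ and $\gamma$, and so proves a quantitative form of the conjecture in [10]. The lower bound comes from graphs whose nonzero Laplacian eigenvalues all coincide, which are optimal for the usual spectral measures of local synchronizability [11].

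For sufficiency we use the path energies of [8–10], but attach them to the edges of an auxiliary undirected graph and let each path evolve independently. The other results start from a dual description of $\kappa$ by finite configurations of points. We turn a configuration into an agent that fails to synchronize, and we use an entropy estimate for the random walk on the graph to limit which configurations can exist.

## 2. Preliminaries and Problem Statement

A weighted directed graph on $N\ge2$ nodes is given by weights $a_{ij}\ge0$, with $a_{ii}=0$, where $a_{ij}>0$ means that agent $i$ receives information from agent $j$. Its Laplacian $L$ is defined by
$$(Ly)_i=\sum_j a_{ij}(y_i-y_j).$$
Let $\lambda_2,\dots,\lambda_N$ be the eigenvalues of the map induced by $L$ on $\mathbb C^N/\operatorname{span}(\mathbf 1)$, and put $\gamma=\min_{k\geq 2}\operatorname{Re}\lambda_k$. The graph is *rooted* if it has a directed spanning tree. It is standard that $\gamma>0$ for rooted graphs and $\gamma=0$ otherwise, and that $e^{-tL}$ is a stochastic matrix for $t\ge0$.

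We identify a family $q=(q_1,\dots,q_N)$ of vectors with the matrix having these rows, and write $\Delta_{ij}q=q_i-q_j$. Let $\mathcal W$ be the set of matrices
$$W=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad w_{ij}\ge0,$$
whose positive weights form a connected undirected graph. This graph need not be related to the communication graph. For any weights,
$$\operatorname{tr}(q^\top Wv)=\sum_{i<j}w_{ij}\langle\Delta_{ij}q,\Delta_{ij}v\rangle. \tag{1}$$

The agents are
$$\dot x_i=f(x_i)+g(x_i)u_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m, \tag{2}$$
with $f$ and $g=(g_1,\dots,g_m)$ of class $C^1$. A feedback *synchronizes the network at rate $\mu'>0$* if all closed-loop solutions exist for $t\ge0$ and satisfy
$$\sum_{i,j}|x_i(t)-x_j(t)|\le Ce^{-\mu't}\sum_{i,j}|x_i(0)-x_j(0)|, \tag{3}$$
with $C$ independent of the initial condition.

## 3. Properties of the graph constant $\kappa$

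Following Wu [5, 6], define
$$\kappa=\sup\{c\in\mathbb R:\ WL+L^\top W\succeq2cW\ \text{ for some }W\in\mathcal W\}. \tag{4}$$
The feasible values of $c$ form a half-line, and $\kappa$ can be computed by semidefinite programming and bisection.

We recall two facts from these works. First, testing (4) on an eigenvector modulo $\mathbf 1$ gives $\kappa\le\gamma$. Second, if $L$ is normal, in particular if the graph is undirected, then $\kappa=\gamma$ and the supremum is attained by $W=I-\mathbf 1\mathbf 1^\top/N$.

Call a family $q$ of $N$ points in some $\mathbb R^r$, not all equal, a *$c$-configuration* if, with $v=Lq$, every pair $i\ne j$ satisfies
$$\langle\Delta_{ij}v,\Delta_{ij}q\rangle<c\,|\Delta_{ij}q|^2\qquad\text{or}\qquad\Delta_{ij}q=\Delta_{ij}v=0. \tag{5}$$

**Lemma 1.** *A $c$-configuration exists for every $c>\kappa$. Conversely, if a $c$-configuration exists, then $\kappa\le c$.*

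**Proof.** Let $q$ be a $c$-configuration and let $(W,c')$ be feasible in (4). By (1),
$$c'\operatorname{tr}(q^\top Wq)\le\operatorname{tr}(q^\top WLq)\le c\operatorname{tr}(q^\top Wq).$$
Connectedness gives $\operatorname{tr}(q^\top Wq)>0$, which proves the converse.

Now let $\kappa<c'<c$. In the space of symmetric matrices annihilating $\mathbf 1$, consider two convex cones. The first is the open cone of matrices that are positive definite on $\mathbf 1^\perp$. The second consists of the matrices $WL+L^\top W-2c'W$ with arbitrary weights $w_{ij}\ge0$. They are disjoint, since otherwise a small increase of all weights would make $c'$ feasible in (4).

By separation there is $Y\succeq0$, with $Y\ne0$ and $Y\mathbf 1=0$, whose trace inner product with the second cone is nonpositive. Write $Y=q^0(q^0)^\top$. The rows of $q^0$ are not all equal. Taking one nonzero weight at a time gives
$$\langle\Delta_{ij}Lq^0,\Delta_{ij}q^0\rangle\le c'|\Delta_{ij}q^0|^2 .$$

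Put $q^s=e^{-sL}q^0$. For a fixed pair, the function $D(s)=|\Delta_{ij}q^s|^2$ is analytic, and the inequality in (5) for $q^s$ reads $D'(s)+2cD(s)>0$. There are three cases.

- If $D(0)>0$, the inequality holds at $s=0$, and hence for small $s$.
- If $D(0)=0$ and $D\not\equiv0$, then $D'(s)/D(s)\to+\infty$ as $s\downarrow0$, so it holds for small $s>0$.
- If $D\equiv0$, then $\Delta_{ij}q^s\equiv0$, and differentiation gives $\Delta_{ij}Lq^s\equiv0$.

Thus $q^s$ is a $c$-configuration for small $s>0$. $\square$

The next lemma reverses the inequality $\kappa\le\gamma$ up to a factor depending only on $N$. Its first step is an elementary mixing bound of the kind studied in [12]. Its third step uses the entropy method for the variation of martingales of probabilities; see [13].

**Lemma 2.** *Every rooted graph satisfies*
$$\kappa\ge\frac{\gamma}{200(N-1)\ln N}.$$

**Proof.** Write $\Pi_t=e^{-tL}$, $d=N-1$ and $T=4d/\gamma$.

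*Step 1: the rows of $\Pi_T$ overlap.* Equip $\mathbb C^N/\operatorname{span}(\mathbf 1)$ with the norm $\max_{i,j}|y_i-y_j|$. The map $S$ induced by $\Pi_{2/\gamma}$ has norm at most one, and its eigenvalues $z_1,\dots,z_d$ have modulus at most $e^{-2}$. Newton interpolation and the Cayley–Hamilton theorem give
$$S^{2d}=\sum_{k=0}^{d-1}c_k\prod_{l=1}^k(S-z_lI),$$
where $c_k$ is the sum of the $\binom{2d}{k}$ monomials of degree $2d-k$ in $z_1,\dots,z_{k+1}$. Since $4e^{-2}(1+e^{-2})<1$,
$$\|S^{2d}\|\le\tfrac12\,4^d\,e^{-2(d+1)}(1+e^{-2})^{d-1}\le2e^{-4}<\tfrac1{25}.$$
Applying this to indicator vectors yields
$$\sum_l\min\{\Pi_T(i,l),\Pi_T(j,l)\}\ge\tfrac{24}{25}\qquad\text{for all }i,j. \tag{6}$$

*Step 2: the jumps in a configuration are small on average.* Let $c>\max\{\kappa,0\}$. Take a $c$-configuration $q$, and put $v=Lq$ and $D_{ij}=|q_i-q_j|^2$. After scaling and relabelling, $D_{12}=\max_{i,j}D_{ij}=1$. We will use
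$$D_{jk}-D_{ik}=D_{ij}+2\langle q_j-q_i,q_i-q_k\rangle,\qquad\sum_ja_{ij}(q_j-q_i)=-v_i. \tag{7}$$

Let $\pi_t$ and $\tilde\pi_t$ be the first two rows of $\Pi_t$. A tilde on any quantity below means that $\pi$ is replaced by $\tilde\pi$. Put $\sigma(t)=\sum_{i,j}\pi_t(i)a_{ij}D_{ij}$. By (7) and (5),
$$\begin{aligned}\frac{d}{dt}\sum_{i,k}\pi_t(i)\tilde\pi_t(k)D_{ik}&=\sigma+\tilde\sigma-2\sum_{i,k}\pi_t(i)\tilde\pi_t(k)\langle\Delta_{ik}v,\Delta_{ik}q\rangle\\&\ge\sigma+\tilde\sigma-2c.\end{aligned}$$
The differentiated sum starts at $1$ and never exceeds $1$. Therefore
$$\int_0^T(\sigma+\tilde\sigma)\,dt\le2cT. \tag{8}$$

*Step 3: an entropy bound.* Let $h_i(t)=(h_{il}(t))_l$ be row $i$ of $\Pi_{T-t}$, so that $\dot h_i=\sum_ja_{ij}(h_i-h_j)$. For $t<T$, the support of $h_i(t)$ does not depend on $t$, and it contains the support of $h_j(t)$ whenever $a_{ij}>0$. Omitting zero terms, we compute
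$$\begin{aligned}\frac d{dt}\sum_{i,l}\pi_t(i)h_{il}\ln h_{il}&=\sum_{i,j}\pi_t(i)a_{ij}\sum_lh_{jl}\ln\frac{h_{jl}}{h_{il}}\\&\ge\frac12\sum_{i,j}\pi_t(i)a_{ij}\|h_j-h_i\|_1^2,\end{aligned}$$
by Pinsker's inequality. The differentiated sum takes values in $[-\ln N,0]$. Define
$$J(t)=\sum_{i,j}\pi_t(i)a_{ij}\,|q_j-q_i|\,\|h_j-h_i\|_1 .$$
The Cauchy–Schwarz inequality gives $\int_0^TJ\le(2\ln N\int_0^T\sigma)^{1/2}$, and likewise for $\tilde J$. With (8),
$$\int_0^T(J+\tilde J)\,dt\le\sqrt{8cT\ln N}. \tag{9}$$

*Step 4: two walks conditioned to end at the same node.* Let $\omega_l=\min\{\pi_T(l),\tilde\pi_T(l)\}$. When $\omega_l>0$, the probability vector
$$B^l_t(i)=\pi_t(i)h_{il}(t)/\pi_T(l)$$
moves from $e_1$ at time $0$ to $e_l$ at time $T$. Similarly, $\tilde B^l_t$ moves from $e_2$ to $e_l$. Hence
$$\Psi(t)=\sum_{l:\,\omega_l>0}\omega_l\sum_{i,k}B^l_t(i)\tilde B^l_t(k)D_{ik}$$
satisfies $\Psi(T)=0$, and $\Psi(0)\ge24/25$ by (6).

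For fixed $k$ and $l$, using (7), $D_{ij}\ge0$ and $|q_i-q_k|\le1$, we obtain
$$\begin{aligned}\frac d{dt}\sum_iB^l_t(i)D_{ik}&=\frac1{\pi_T(l)}\sum_{i,j}\pi_t(i)a_{ij}h_{jl}(D_{jk}-D_{ik})\\&\ge-2\sum_iB^l_t(i)\langle v_i,q_i-q_k\rangle\\&\quad-\frac2{\pi_T(l)}\sum_{i,j}\pi_t(i)a_{ij}|h_{jl}-h_{il}|\,|q_j-q_i|.\end{aligned}$$
Combine this with the same estimate for $\tilde B^l_t$. By (5), and because $\omega_l\le\pi_T(l)$ and $\omega_l\le\tilde\pi_T(l)$, we get $\dot\Psi\ge-2c-2(J+\tilde J)$. Integration and (9) give
$$\tfrac{24}{25}\le2cT+\sqrt{32\,cT\ln N}.$$
If $cT\ln N\le1/50$, the right side is at most $\frac1{25\ln2}+\frac45<\frac{24}{25}$. Thus $c>1/(50T\ln N)$. Letting $c$ decrease to $\max\{\kappa,0\}$ finishes the proof. $\square$

## 4. Main Result

For a $C^1$ matrix function $P$ and a $C^1$ vector field $f$, write
$$\mathcal L_fP=\mathfrak d_fP+P\frac{\partial f}{\partial x}+\frac{\partial f}{\partial x}^{\!\top}P,$$
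where $\mathfrak d_fP$ is the directional derivative of $P$ along $f$. For $m=1$, the following are the metric assumptions of [10].

**Assumption 1.** There are a symmetric $C^1$ matrix function $P$ and constants $\rho,\mu,\underline p,\overline p>0$ such that, on $\mathbb R^n$,
$$\mathcal L_fP-\rho Pgg^\top P\preceq-2\mu P,\qquad\underline pI\preceq P\preceq\overline pI .$$

**Assumption 2.** We have $\mathcal L_{g_k}P=0$ for $k=1,\dots,m$, and $\partial\alpha/\partial x=g^\top P$ for some $C^2$ map $\alpha:\mathbb R^n\to\mathbb R^m$.

We call an agent, together with $P$ and $\alpha$, *$\rho$-admissible* if these assumptions hold with the given $\rho$ and some $\mu,\underline p,\overline p$. The feedback is that of [8–10]:
$$u_i=\beta\sum_ja_{ij}\big(\alpha(x_j)-\alpha(x_i)\big). \tag{10}$$

**Theorem 1.** *Fix a weighted directed graph and $\rho,\beta>0$. The following are equivalent.*

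1. *$2\beta\kappa\ge\rho$.*
2. *For every $\rho$-admissible agent, (10) synchronizes the network at every rate $\mu'\in(0,\mu)$.*
3. *For every $\rho$-admissible agent with $m=1$, $n\le N+2$, $P=I$, constant $g$, and smooth globally Lipschitz $f$, all solutions of (2), (10) satisfy $x_i(t)-x_j(t)\to0$ for all $i,j$.*

*The rate $\mu$ itself is achieved if $2\beta\kappa>\rho$, and also if $2\beta\kappa=\rho$ and the supremum in (4) is attained.*

If the graph is not rooted, then $\kappa\le0$ and no gain satisfies these conditions. For a rooted graph, the exact threshold is $\beta^\star=\rho/(2\kappa)$.

**Theorem 2.** *(a) For every rooted graph,*
$$\frac{\rho}{2\gamma}\le\beta^\star<\frac{100\,\rho N\ln N}{\gamma},$$
*with equality on the left when $L$ is normal. In particular, every $\beta\ge100\rho N\ln N/\gamma$ synchronizes every $\rho$-admissible agent at rate $\mu$.*

*(b) For every $N\ge3$ there is a strongly connected graph with $\lambda_2=\dots=\lambda_N=1$ and $\beta^\star>\rho N/8$. On this graph, for each $0<\beta\le\rho N/8$, some $\rho$-admissible agent with $n=m=1$ gives a network with an unsynchronized equilibrium.*

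Part (a) follows from Theorem 1 and Section 3. Part (b) is proved in Section 5.

We begin with an estimate for two agents. It passes from differential to incremental passivity, in the spirit of [14, 15], by means of a path energy as in [8–10].

**Lemma 3.** *Under Assumptions 1 and 2, $\ell=\operatorname{tr}(g^\top Pg)$ is constant. Let $x,\bar x$ solve (2) on $[0,T)$ with continuous inputs $u,\bar u$, and put $y=\alpha(x)$, $\bar y=\alpha(\bar x)$. There is a $C^1$ function $E$ on $[0,T)$ such that*
$$E(0)\le\overline p\,|x(0)-\bar x(0)|^2,\qquad\underline p\,|x-\bar x|^2\le E,\qquad|y-\bar y|^2\le\ell E,$$
$$\dot E\le-2\mu E+\rho|y-\bar y|^2+2\langle y-\bar y,u-\bar u\rangle. \tag{11}$$

**Proof.** Since $Pg_k=\nabla\alpha_k$,
$$\nabla(g_k^\top Pg_k)=\frac{\partial g_k}{\partial x}^{\!\top}Pg_k+\mathfrak d_{g_k}(Pg_k)=(\mathcal L_{g_k}P)g_k=0 .$$
Thus $\ell$ is constant, and $|g^\top P\zeta|^2\le\ell\,\zeta^\top P\zeta$ for every vector $\zeta$.

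Put $F=f-\frac\rho2g\alpha$, $\nu=u+\frac\rho2y$ and $\bar\nu=\bar u+\frac\rho2\bar y$. The assumptions give
$$\mathcal L_FP=\mathcal L_fP-\rho Pgg^\top P\preceq-2\mu P .$$
For $s\in[0,1]$, let $\Gamma(s,\cdot)$ solve
$$\partial_t\Gamma=F(\Gamma)+g(\Gamma)\big(s\nu+(1-s)\bar\nu\big),\qquad\Gamma(s,0)=sx(0)+(1-s)\bar x(0).$$
By uniqueness, $\Gamma(0,t)=\bar x(t)$ and $\Gamma(1,t)=x(t)$. As long as the whole path exists, define
$$E(t)=\int_0^1\partial_s\Gamma^\top P(\Gamma)\,\partial_s\Gamma\,ds .$$
The bound on $E(0)$ is immediate, and the next two bounds follow from the Cauchy–Schwarz inequality. The variational equation and Assumption 2 give
$$\partial_t\big(\partial_s\Gamma^\top P\,\partial_s\Gamma\big)=\partial_s\Gamma^\top(\mathcal L_FP)\,\partial_s\Gamma+2\langle\partial_s\alpha(\Gamma),\nu-\bar\nu\rangle .$$
Integrating in $s$ proves (11).

Suppose the whole path existed only on $[0,T_0)$, with $T_0<T$. By (11), $E$ would be bounded there. Since $|\Gamma(s,t)-\bar x(t)|^2\le E(t)/\underline p$, the path would stay in a compact set and could be continued beyond $T_0$. Hence it exists on $[0,T)$. $\square$

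**Proof of Theorem 1.** Clearly statement 2 implies statement 3.

**Statement 1 implies statement 2.** Let $(W,c)$ be feasible in (4). On the maximal interval $[0,T)$ of a network solution, apply Lemma 3 to each pair $(x_i,x_j)$, and set $V=\sum_{i<j}w_{ij}E_{ij}$. With $y_i=\alpha(x_i)$ we have $u=-\beta Ly$. Hence (1) and (11) give
$$\begin{aligned}\dot V&\le-2\mu V+\operatorname{tr}\big(y^\top[\rho W-\beta(WL+L^\top W)]y\big)\\&\le-\big(2\mu-\ell\max\{\rho-2\beta c,0\}\big)V .\end{aligned}$$
Given $\mu'<\mu$, taking $c$ close to $\kappa$ yields $\dot V\le-2\mu'V$. In the two cases at the end of the theorem, we can take $2\beta c\ge\rho$ and $\mu'=\mu$. The graph of $W$ is connected, so the bounds of Lemma 3 give (3) on $[0,T)$.

Suppose $T<\infty$. Since $V$ is bounded, so are all $x_i-x_j$, all $y_i-y_j$, and all $u_i$. Let $\bar x$ solve $\dot{\bar x}=F(\bar x)$, which is (2) with $\bar u=-\frac\rho2\alpha(\bar x)$. This solution exists for all $t\ge0$, because $F^\top PF$ is nonincreasing along it. Lemma 3 for the pair $(x_1,\bar x)$ gives $\dot E\le C(1+E)$ on $[0,T)$, for some constant $C$. Thus $x_1$, and with it every $x_i$, is bounded. This contradicts maximality, so $T=\infty$.

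**Statement 3 implies statement 1.** Suppose $2\beta\kappa<\rho$. Lemma 1 gives a $\rho/(2\beta)$-configuration $q$ in some $\mathbb R^r$. Put $v=Lq$, and relabel so that $q_1,\dots,q_M$ are its distinct points, where $2\le M\le N$. Then
$$\big\langle\Delta_{ij}q,\ \tfrac\rho2\Delta_{ij}q-\beta\Delta_{ij}v\big\rangle>0\qquad(1\le i<j\le M). \tag{12}$$
We first construct unsynchronized trajectories, and then an agent that follows them.

*Step 1: scalar signals.* We assign one frequency to each coordinate of $q$, a device familiar from the lossless S-procedure (compare [16]). Let $\operatorname{av}$ denote the mean over $[0,2\pi]$, and put
$$h(t)=\sqrt2\,(\cos t,\dots,\cos rt),\qquad y_i=\langle h,q_i\rangle,\qquad u_i=-\beta\langle h,v_i\rangle .$$
Then $u=-\beta Ly$ and $\operatorname{av}(hh^\top)=I$. For $\delta>0$, let $\theta_i$ be the $2\pi$-periodic solution of
$$\dot\theta_i=-\rho\delta^2\theta_i+\delta(\rho y_i+u_i).$$
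Since $\rho y_i+u_i$ is a trigonometric polynomial with mean zero, $\theta_i=O(\delta)$ uniformly in $t$. Define
$$\eta_i=y_i-\delta\theta_i,\qquad b_i=\tfrac\rho2\eta_i+u_i,\qquad\text{so that}\quad\dot\theta_i=\delta(\rho\eta_i+u_i). \tag{13}$$
As $\delta\to0$, the number $d_{ij}=\operatorname{av}(\Delta_{ij}\eta\,\Delta_{ij}b)$ tends to the left side of (12). Fix $\delta$ so that $d_{ij}>0$ for all distinct $i,j\le M$. In Steps 2 and 3, the indices $i,j$ range over $1,\dots,M$.

*Step 2: internal states.* These states turn the averaged inequalities $d_{ij}>0$ into pointwise ones. Regard $\eta,b$ as vectors in $\mathbb R^M$, put $Z=\eta b^\top+b\eta^\top$, and define
$$G(t)=\Lambda I+\int_0^t\big(Z(s)-\operatorname{av}Z\big)\,ds-\eta(t)\eta(t)^\top .$$
This matrix is smooth and periodic. It is positive definite for a sufficiently large constant $\Lambda$, so its positive square root is also smooth. With $\mathsf e=(1,0,\dots,0)\in\mathbb R^{M+1}$, set
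$$\xi_i=(\eta_i,\ G^{1/2}e_i)\in\mathbb R^{M+1},\qquad\phi_i=\dot\xi_i-b_i\mathsf e .$$
The Gram matrix of the $\xi_i$ is $G+\eta\eta^\top$. Therefore
$$\tfrac12\tfrac d{dt}|\Delta_{ij}\xi|^2=\Delta_{ij}\eta\,\Delta_{ij}b-d_{ij},$$
which means that
$$\langle\Delta_{ij}\phi(t),\Delta_{ij}\xi(t)\rangle=-d_{ij}<0\qquad\text{for all }t\text{ and }i\ne j. \tag{14}$$
In particular, $\varrho=\min_{t,\,i\ne j}|\Delta_{ij}\xi(t)|$ is positive.

*Step 3: interpolation.* We claim that there are $\sigma,C_0>0$ such that, for every sufficiently large $R$, some smooth map $\Phi:\mathbb R\times\mathbb R^{M+1}\to\mathbb R^{M+1}$ satisfies
$$\begin{gathered}|\partial_s\Phi|+\|\partial_\xi\Phi\|\le C_0,\qquad\partial_\xi\Phi+\partial_\xi\Phi^\top\preceq-2\sigma I,\\\Phi\big(t+\theta_i(t)/R,\ \xi_i(t)\big)=\phi_i(t)\quad\text{for all }t,i.\end{gathered} \tag{15}$$
We use Kirszbraun's theorem [17]: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Its use for extending monotone maps goes back to Minty [18].

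Put $\psi_i=\xi_i+\varepsilon\phi_i$. By (14) and periodicity, we can fix $\varepsilon>0$ and $\omega\in(0,1)$ such that
$$|\Delta_{ij}\psi(t)|\le\omega|\Delta_{ij}\xi(t)|\qquad\text{for all }t,i,j.$$
Choose a smooth function $\chi$ on $\mathbb R^{M+1}$ with $\chi(0)=1$, supported in the ball of radius $\varrho/2$. Choose $\varepsilon_1>0$ with $4M\varepsilon_1\operatorname{Lip}(\chi)\le1-\omega$.

For each $t_0$, extend $\xi_i(t_0)\mapsto\psi_i(t_0)$ to an $\omega$-Lipschitz map. Compose it with the projection onto a ball containing all the $\psi_i(t)$, and mollify on a small scale. The resulting map is smooth, bounded and $\omega$-Lipschitz. It sends $\xi_i(t)$ to within $\varepsilon_1$ of $\psi_i(t)$ for $t$ near $t_0$.

A finite smooth partition of unity on $\mathbb R/2\pi\mathbb Z$ combines these maps into a smooth map $K(s,\xi)$. It is $\omega$-Lipschitz in $\xi$, has bounded $\partial_sK$, and satisfies
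$$|K(t,\xi_i(t))-\psi_i(t)|\le\varepsilon_1\qquad\text{for all }t,i.$$
None of these choices depends on $R$.

For large $R$, the map $t\mapsto t+\theta_i(t)/R$ has a smooth inverse $t_i(s)$, with $0<t_i'\le2$ and $t_i(s)-s=O(1/R)$ uniformly. The residuals
$$r_i(s)=\psi_i(t_i(s))-K\big(s,\xi_i(t_i(s))\big)$$
then satisfy $|r_i|\le2\varepsilon_1$, and their derivatives are bounded independently of $R$. Also, for large $R$ the points $\xi_i(t_i(s))$ are more than $\varrho/2$ apart. Consequently,
$$K_R(s,\xi)=K(s,\xi)+\sum_i\chi\big(\xi-\xi_i(t_i(s))\big)\,r_i(s)$$
sends $(s,\xi_i(t_i(s)))$ exactly to $\psi_i(t_i(s))$. It is $\frac{1+\omega}2$-Lipschitz in $\xi$, and $\partial_sK_R$ is bounded independently of $R$. Thus $\Phi=(K_R-\xi)/\varepsilon$ satisfies (15), with $\sigma=(1-\omega)/(2\varepsilon)$.

*Step 4: an autonomous agent.* We add a coordinate $\tau$ that serves as a clock. For $x=(\tau,\xi)\in\mathbb R^{M+2}$, write $\eta=\mathsf e^\top\xi$ and define
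$$f(x)=\begin{pmatrix}R+\rho\delta\eta\\ \frac\rho2\eta\,\mathsf e+\Phi(\tau/R,\xi)\end{pmatrix},\qquad g=\begin{pmatrix}\delta\\ \mathsf e\end{pmatrix},\qquad P=I,\qquad\alpha(x)=\delta\tau+\eta .$$
The map $f$ is smooth and globally Lipschitz, and Assumption 2 holds. For $X=(X_0,X_1)\in\mathbb R\times\mathbb R^{M+1}$, (15) gives
$$X^\top\frac{\partial f}{\partial x}X-\frac\rho2(g^\top X)^2\le-\frac{\rho\delta^2}2X_0^2-\sigma|X_1|^2+\frac{C_0}R|X_0|\,|X_1| .$$
Put $\mu=\frac12\min\{\rho\delta^2/2,\sigma\}$, and take $R$ large enough that also $C_0/R\le2\mu$. The right side is then at most $-\mu|X|^2$, so the agent is $\rho$-admissible.

For $i\le M$, let $x_i(t)=(Rt+\theta_i(t),\xi_i(t))$. For $i>M$, let $x_i=x_j$, where $j\le M$ and $q_j=q_i$. In that case (5) gives $v_i=v_j$, and hence $y_i=y_j$ and $u_i=u_j$.

For every $i$ we have $\alpha(x_i)=\delta Rt+y_i$, so the feedback (10) equals the signal $u_i$ of Step 1. By (13), (15) and the definition of $\phi_i$, these trajectories solve (2). Finally, $|x_1(t)-x_2(t)|\ge\varrho$ for all $t$, so statement 3 fails. $\square$

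**Remark.** On a connected undirected graph, Theorem 1 gives the rate $\mu$ for all $\beta\ge\rho/(2\gamma)$. This can be far below the gain required in [10, Theorem 1], which is $\rho\overline w/(2\underline\lambda)$ in the notation of that paper. Take a path on three nodes with weights $1$ and $\varepsilon\le1$. The symmetric matrix whose least eigenvalue is $\underline\lambda$ has a diagonal entry $2\varepsilon^2$, so that gain is at least $\rho/(4\varepsilon^2)$. On the other hand, $\gamma\ge\varepsilon$, so $\beta^\star\le\rho/(2\varepsilon)$.

**Remark.** The threshold is the best possible one that depends only on $\rho$ and the graph, as the gain in [10] does. A particular agent may synchronize with a smaller gain. The counterexample, including its constant $\mu$, depends on $\rho$, $\beta$ and the graph. The proofs of Lemma 1 and Theorem 1 never use the signs of the $a_{ij}$, so both statements also hold for signed graphs.

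## 5. Illustration

We now prove Theorem 2(b). The graph comes from a biased version of the time-reversed winning streak chain [19].

Number the nodes $0,\dots,k$, where $k=N-1\ge2$, and let $\varepsilon=2/N$. Define a probability row vector $\pi$ by
$$\pi_j=\varepsilon(1-\varepsilon)^j\quad(j<k),\qquad\pi_k=(1-\varepsilon)^k .$$
Let $L=I-Q$, where the nonzero entries of the stochastic matrix $Q$ are
$$Q_{0j}=\pi_j,\qquad Q_{i,i-1}=1\ \ (0<i<k),\qquad Q_{k,k-1}=\varepsilon,\qquad Q_{kk}=1-\varepsilon .$$
This graph is strongly connected.

For each $j$, row $0$ of $Q$ contributes $\varepsilon\pi_j$ to $(\pi Q)_j$, and the other rows contribute $(1-\varepsilon)\pi_j$. Hence $\pi Q=\pi$. For $i<k$, row $i$ of $Q^{i+1}$ equals $\pi$, and therefore so does row $i$ of $Q^k$. The identity $\pi Q^k=\pi$ forces the last row to equal $\pi$ as well. Thus $Q^k=\mathbf 1\pi$, and $\lambda_2=\dots=\lambda_N=1$.

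Consider the points on the real line
$$q_i=i\quad(i<k),\qquad q_k=-d,\qquad d=\frac{1-\pi_k\big(1+\varepsilon(k-1)\big)}{\varepsilon\pi_k}.$$
The inequality $\ln\frac N{N-2}\ge\frac2{N-1}$ gives $\pi_k\le e^{-2}$. Since $\varepsilon(k-1)<2$ and $1-3e^{-2}>\frac12$, it follows that $\pi_kd>N/4$.

For $v=Lq$, direct calculation gives $v_i=1$ for $0<i<k$ and $v_k=1-1/\pi_k$. The identity $\pi v=0$ then gives $v_0=1$. Choose $c$ with
$$\frac1{\pi_kd}<c<\frac4N .$$
Each quotient $\Delta_{ij}v/\Delta_{ij}q$ is at most $1/(\pi_kd)$, so $q$ is a $c$-configuration. Lemma 1 gives $\kappa<4/N$, and hence $\beta^\star>\rho N/8$.

To obtain the scalar agent, choose a smooth function $\varphi$ with $0\le\varphi'\le c$, equal to $1-1/\pi_k$ on $(-\infty,-d]$ and to $1$ on $[0,\infty)$. This is possible because $cd>1/\pi_k$. If $0<\beta\le\rho N/8$, the agent
$$\dot x_i=\beta\varphi(x_i)+u_i,\qquad P=1,\qquad\alpha(x)=x,$$
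is $\rho$-admissible with $\mu=\rho/2-\beta c>0$. Since $\varphi(q_i)=(Lq)_i$, the point $x=q$ is an unsynchronized equilibrium of the network. $\square$

The gap between $\kappa$ and $\gamma$ is already present for $N=3$, where
$$L=\begin{pmatrix}1/3&-2/9&-1/9\\-1&1&0\\0&-2/3&2/3\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\\-11\end{pmatrix},\qquad Lq=\begin{pmatrix}1\\1\\-8\end{pmatrix}.$$
Here $\kappa\le9/11$, whereas $\gamma=1$.

## 6. Conclusion

Under the Riccati, Killing vector and integrability conditions, the feedback of [8–10] synchronizes every agent with Riccati constant $\rho$ exactly when the graph is rooted and $\beta\ge\rho/(2\kappa)$. For undirected graphs this is the gain used for linear agents. For directed graphs with $N\ge3$ nodes, the worst-case ratio between the two gains lies between $N/4$ and $200N\ln N$.

We have not determined whether the factor $\ln N$, which enters through the entropy bound (9), is needed. We also leave open the exact threshold for agents of a fixed dimension smaller than $N+2$.

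## References

[1] S. E. Tuna, LQR-based coupling gain for synchronization of linear systems, arXiv:0801.3390, 2008.

[2] Z. Li, Z. Duan, G. Chen, L. Huang, Consensus of multiagent systems and synchronization of complex networks: a unified viewpoint, *IEEE Trans. Circuits Syst. I* 57 (2010) 213–224.

[3] C. W. Wu, L. O. Chua, Synchronization in an array of linearly coupled dynamical systems, *IEEE Trans. Circuits Syst. I* 42 (1995) 430–447.

[4] C. W. Wu, Synchronization in networks of nonlinear dynamical systems coupled via a directed graph, *Nonlinearity* 18 (2005) 1057–1064.

[5] C. W. Wu, On a matrix inequality and its application to the synchronization in coupled chaotic systems, IBM Research Report RC23155, 2004.

[6] C. W. Wu, Synchronization in dynamical systems coupled via multiple directed networks, arXiv:2011.07206, 2020.

[7] X. Wu, X. Liu, C. Zhang, T. Chen, W. Lu, Spectral sensitivity of directed weighted networks: why weakening edges may trigger synchronization, arXiv:2605.11728, 2026.

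[8] M. Giaccagli, V. Andrieu, D. Astolfi, G. Casadei, Sufficient metric conditions for synchronization of leader-connected homogeneous nonlinear multi-agent systems, *IFAC-PapersOnLine* 54(14) (2021) 412–417.

[9] M. Giaccagli, S. Zoboli, D. Astolfi, V. Andrieu, G. Casadei, Synchronization in networks of nonlinear systems: contraction analysis via Riemannian metrics and deep-learning for feedback estimation, *IEEE Trans. Automat. Control* (2024).

[10] A. Cellier-Devaux, D. Astolfi, V. Andrieu, Edges' Riemannian energy analysis for synchronization of multi-agent nonlinear systems over undirected weighted graphs, arXiv:2410.23700, 2024.

[11] L. Dieci, C. Elia, A. Pugliese, On the optimal Laplacian Jordan structure for synchronizability, arXiv:2608.07286, 2026.

[12] O. Szehr, D. Reeb, M. M. Wolf, Spectral convergence bounds for classical and quantum Markov processes, *Comm. Math. Phys.* 333 (2015).

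[13] A. Neyman, The maximal variation of martingales of probabilities and repeated games with incomplete information, *J. Theoret. Probab.* 26 (2013).

[14] F. Forni, R. Sepulchre, A. van der Schaft, On differential passivity of physical systems, arXiv:1309.2558, 2013.

[15] Y. Kawano, B. Besselink, Incremental versus differential approaches to exponential stability and passivity, *IEEE Trans. Automat. Control* (2024).

[16] A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, *J. Math. Systems Estim. Control* 3 (1993).

[17] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* 22 (1934) 77–108.

[18] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[19] D. A. Levin, Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.
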